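# Reinforcement Learning in Switching Linear MDPs: Logarithmic Regret and the Price of a Change

Claude

*Autonomous unpublished manuscript*

## Abstract

The UniSOFT condition of Papini et al. (2021b) asks that the features seen by the optimal policy span all reachable features. It was introduced to explain constant regret in a fixed Markov decision process (MDP). We ask what it is worth when the MDP can change without notice, and show that it decides between logarithmic and square-root regret. If a low-rank MDP with a positive gap is not UniSOFT, a single change can force regret $\Omega(\sqrt K)$ in $K$ episodes with constant probability. Under UniSOFT, each change costs $O(\log K)$. This requires no assumption on the size or spacing of the changes, and no linear structure beyond realizability of $Q^\star$. For finite state spaces we also determine the optimal coefficient of $\log K$, and attain it with one algorithm for all instances.

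## 1 Introduction

A representation determines what an agent can infer about the actions it does not take. In a linear MDP, the most favorable case is the one in which acting optimally already provides information on every direction of the feature space. Papini et al. (2021b) called such representations UniSOFT, extending a condition for contextual bandits (Hao et al., 2020; Papini et al., 2021a). They showed that the condition is needed for constant expected regret, and that it gives optimistic algorithms constant regret with high probability.

In a fixed MDP this advantage is small. With a positive gap, every low-rank representation allows polylogarithmic regret (He et al., 2021), and even constant regret at any fixed confidence level (Zhang et al., 2024). Changing MDPs are far more expensive. With $L$ stationary segments, the best available guarantees are $\widetilde O(\sqrt{LK})$, and they rely on exploration that never stops (Wei and Luo, 2021; Gerogiannis et al., 2026). Large gaps do not remove the square root, even in bandits (Garivier and Moulines, 2011). The logarithmic bounds we know of under partial feedback assume that the changes are detectable (see App. A). This suggests a question: *which representations let an agent stop exploring and still notice every change that matters?*

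**Contributions.** For low-rank MDPs with a gap, the answer is exactly the UniSOFT representations.

**1)** Every such MDP that is not UniSOFT admits a change that forces $\Omega(\sqrt K)$ regret. Unlike the stationary separation, this one persists at a fixed confidence level.

**2)** Under UniSOFT, we obtain expected regret $O(L\log K)$ given bounds on the instance parameters, and $O(L^{1+\alpha}\log K)$ for any $\alpha>0$ without them. Rewards, transitions and initial distributions may all change, and only $Q^\star$ has to be linear. The main tool is a test by which a batch of trajectories certifies that its own actions were optimal. When nothing changes, the expected regret is constant, without Bellman closure.

**3)** For finite state spaces, the optimal cost of a change is $(c+o(1))\log K$. Here $c$ is the suboptimality of the old optimal policy in the new MDP, divided by the KL divergence between its new and old trajectory laws.

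## 2 Preliminaries

We fix a standard Borel state space $\mathcal S$, a finite action set $\mathcal A$ with $|\mathcal A|\ge2$, a horizon $H$, and known features $\phi_h:\mathcal S\times\mathcal A\to\mathbb R^d$ of norm at most $1$. An MDP $M$ consists of an initial distribution, kernels $p_h$ for $h<H$, and rewards with means $r_h$ and $1$-sub-Gaussian noise. We assume $|r_h|\le B$ for a known $B\ge1$ and set $\sigma=2HB$.

For a policy $\pi$, let $P_M^\pi$ be the law of one episode, rewards included, and $\rho_h^\pi$ the law of $s_h$. Let $\Delta_M(\pi)$ be the optimal expected return minus that of $\pi$. The action gaps are $\Delta_h(s,a)=V_h^\star(s)-Q_h^\star(s,a)$.

**Assumption 1 (Realizability).** $Q_h^\star=\phi_h^\top\theta_h^\star$ with $\|\theta_h^\star\|\le\sigma\sqrt d$, for all $h$.

**Assumption 2 (Low rank).** $r_h=\phi_h^\top\theta_h$ and $p_h(\cdot|s,a)=\phi_h(s,a)^\top\mu_h(\cdot)$, where $\|\theta_h\|\le B\sqrt d$ and $\|\int v\,\mathrm d\mu_h\|\le\sqrt d\|v\|_\infty$ for bounded $v$.

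**Assumption 3 (Gap).** Each $(h,s)$ has one optimal action $\pi_h^\star(s)$, and all other actions have gap at least $\Delta>0$.

Asm. 2 implies Asm. 1, and so does Bellman closure with bounded parameters.

An episode is *faulty* if it contains a suboptimal action. Let $\gamma=\sum_h\Delta_h(s_h,a_h)\in[0,H\sigma]$. If $\pi$ produces a faulty episode with probability $p$, then
$$\Delta_M(\pi)=\mathbb E_\pi[\gamma]\le\sigma p,\qquad\text{and under Asm. 3}\qquad\Delta_M(\pi)\ge\Delta p.\tag{1}$$
The equality is the usual gap decomposition. The upper bound follows by stopping at the first suboptimal action.

**Switching environments.** An environment consists of MDPs $M_1,\dots,M_L$ and times $0=\nu_0<\dots<\nu_{L-1}<K$, all fixed in advance, with $\nu_L=\infty$. Episodes in $(\nu_{\ell-1},\nu_\ell]$ are played in $M_\ell$. The agent chooses a policy $\pi_k$ before episode $k$ and is not told the change times. If $M(k)$ is the MDP of episode $k$, the regret is
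$$R(K)=\sum_{k\le K}\Delta_{M(k)}(\pi_k).$$

| Representation | Fixed MDP, fixed confidence | $L\ge2$ segments |
|---|---|---|
| Any | $O(1)$ (Zhang et al., 2024) | $\widetilde O(\sqrt{LK})$ (see App. A) |
| Not UniSOFT | $O(1)$ (Zhang et al., 2024) | $\Omega(\sqrt{LK})$ (Thm. 5) |
| UniSOFT | $O(1)$ (Papini et al., 2021b) | $O(L\log K)$ (Thm. 8) |

*Table 1: Regret in low-rank MDPs with a gap. Instance parameters are omitted.*

## 3 Logarithmic Regret for Switching Linear MDPs

Let $\Lambda_h^\star=\mathbb E_{\pi^\star}[\phi_h(s_h,a_h)\phi_h(s_h,a_h)^\top]$, and let $\lambda_+$ be the smallest positive eigenvalue of these matrices. We state the condition of Papini et al. (2021b) in a form suited to general state spaces.

**Assumption 4 (UniSOFT).** For every $\pi$ and $h$, we have $\phi_h(s_h,a_h)\in\operatorname{Im}\Lambda_h^\star$ almost surely under $P_M^\pi$.

Our bounds depend on it through
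$$\kappa(M)=\max_h\ \operatorname*{ess\,sup}_{s\sim\rho_h^{\pi^\star}}\ \max_a\|\phi_h(s,a)\|^2_{(\Lambda_h^\star)^\dagger}\le1/\lambda_+.$$

### 3.1 UniSOFT is Necessary for Logarithmic Regret

**Theorem 5.** Let $M$ satisfy Asm. 2 and 3 but not Asm. 4. There are constants $c_0,K_0>0$ and an MDP $M'$, differing from $M$ only in one reward parameter $\theta_h$, such that the following hold for every algorithm, even one that knows $M$, $M'$ and $K$.

(a) If $K\ge K_0$, there is $\nu\in\{0,\dots,K\}$ such that, when $M'$ replaces $M$ after episode $\nu$, we have $R(K)\ge c_0\sqrt K$ with probability at least $1/4$.

(b) If $L\ge2$ and $K\ge K_0L$, some environment with at most $L$ segments, each equal to $M$ or $M'$, has $\mathbb ER(K)\ge c_0\sqrt{LK}/10$.

As in the stationary lower bound of Papini et al. (2021b), the alternative reward parameter is unrestricted, so $M'$ may need a larger $B$.

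**Proof sketch.** In a low-rank MDP, the first failure of UniSOFT occurs at states that $\pi^\star$ visits. Raising the reward in the missing direction makes $\pi^\star$ suboptimal without altering its trajectories. An algorithm with regret $o(\sqrt K)$ in $M$ follows $\pi^\star$ throughout some window of length $\sqrt K$. As in Garivier and Moulines (2011), we place the change there. The proof is in App. B.

### 3.2 UniSOFT is Sufficient for Logarithmic Regret

Harmless changes may be arbitrarily hard to detect. We therefore test a different hypothesis, namely that the actions just played were optimal.

Consider a block of $w$ episodes. Let $\phi_h^k=\phi_h(s_h^k,a_h^k)$, and let $G_h^k$ be the observed return of episode $k$ from stage $h$ on. Define
$$\Lambda_h=I+\sum_k\phi_h^k(\phi_h^k)^\top,\qquad\widehat\theta_h=\Lambda_h^{-1}\sum_k\phi_h^kG_h^k,\qquad\beta^2=4\sigma^2\big(d\log(3w)+\log(H/\delta)\big).$$

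**Definition 6.** The block *passes at level $\delta$* if, for all $k$, $h$ and $a\ne a_h^k$, the vector $x=\phi_h^k-\phi_h(s_h^k,a)$ satisfies $x^\top\widehat\theta_h>\beta\|x\|_{\Lambda_h^{-1}}$. Otherwise it *fails*.

The test uses neither $\Delta$ nor $\lambda_+$, and it examines only visited states.

**Lemma 7.** Let a block be played in one MDP $M$ satisfying Asm. 1.

(a) However the actions are chosen, the probability that the block passes and contains a faulty episode is at most $\delta$.

(b) Suppose Asm. 3 and 4 also hold, the block is played with $\pi^\star$, and $w>32\kappa(M)\beta^2/\Delta^2$. With probability at least $1-2\delta$, the block passes and the greedy policy of $(\widehat\theta_h)$ has episode law $P_M^{\pi^\star}$.

Part (a) holds although the regression may be misspecified: under Asm. 1, a suboptimal policy need not have linear values.

We combine the test with any *learner of rate $\varepsilon$*. This is a procedure that plays $N$ episodes and returns a deterministic policy $\pi$, with $\mathbb E\Delta_M(\pi)\le\varepsilon(N)$ whenever all $N$ episodes are played in the same MDP $M$. Two learners are of interest.

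- Under Asm. 2, run LSVI-UCB and return one of its $N$ policies at random. Its regret bound $\widetilde O(\sqrt{d^3H^4N})$ (Jin et al., 2020, Thm. 3.1), with the usual adjustment for reward range and noise, gives $\varepsilon(N)=\widetilde O(\mathrm{poly}(d,H,B)/\sqrt N)$.
- Under Asm. 1 alone, importance sampling gives $\varepsilon(N)=\widetilde O(\sigma|\mathcal A|^H\sqrt{dH/N})$ (Prop. 20).

> **Algorithm 1: Learn-Then-Certify (LTC)**
>
> **Input:** a learner and nondecreasing sequences of positive integers $(N_i)$, $(n_i)$.
>
> For trials $i=1,2,\dots$:
> 1. Run a fresh copy of the learner for $N_i$ episodes. Let $\pi$ be its output.
> 2. For blocks $j=1,2,\dots$:
>    - Play $\pi$ for $w_j=n_i\lceil\log_2(j+1)\rceil$ episodes.
>    - If the block fails at level $\delta_j=1/(40j^2)$, end the trial.
>    - Otherwise, if $j=1$, replace $\pi$ by the greedy policy of $(\widehat\theta_h)$.

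We call the episodes of blocks $j\ge2$ *monitored*. Given $\kappa$, let $n_\star=\widetilde O(d\sigma^2\kappa/\Delta^2)$ be the least integer such that every $n\ge n_\star$ satisfies
$$n>128\,\sigma^2\kappa\Delta^{-2}\big(d\log(3n)+\log(160H)\big).\tag{2}$$

**Theorem 8.** Let $M_1,\dots,M_L$ satisfy Asm. 1, 3 and 4 with $\kappa(M_\ell)\le\kappa$, and let the learner have rate $\varepsilon$ on each. Suppose $n_i\ge n_\star$ and $n_i\varepsilon(N_i)\le\Delta/8$ for all $i\ge i_\star$. Let $J$ be $i_\star$ plus the number of fair coin tosses needed to see $L$ heads. Then, for all $K$ and all change times, LTC satisfies
$$\mathbb ER(K)\le\sigma\,\mathbb E\big[J(N_J+27n_J)\big]+13\sigma\,\mathbb E[n_J]\sum_{\ell=1}^{L-1}\lceil\log_2(\nu_\ell+2)\rceil.$$

The bound does not grow after the last change. In particular, it is constant for $L=1$. We discuss two schedules.

*Known $\kappa$ and $\Delta$.* Take $n_i=n_\star$ and $N_i=N$, where $\varepsilon(N)\le\Delta/(8n_\star)$. Then
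$$\mathbb ER(K)\le3\sigma LN+\widetilde O\!\left(\frac{d\sigma^3\kappa}{\Delta^2}\right)L\log(K+1),\tag{3}$$
where $\widetilde O$ hides no dependence on $K$ or $L$. The cost of learning does not multiply $\log K$. The coefficient of $\log K$ is thus polynomial even under realizability alone, where learning can be exponentially hard (Wang et al., 2021). App. F shows that the factor $L\kappa/\Delta^2$ cannot be improved in this class, up to logarithms.

*Unknown parameters.* Call a schedule *admissible* if it grows at most polynomially, $n_i\to\infty$, and $n_i\varepsilon(N_i)\to0$. Then $i_\star$ is finite on every instance. For example, take $N_i=\lceil i^\alpha\rceil$ and $n_i=\lceil i^{\alpha/4}\rceil$ with $\alpha\in(0,1]$. This gives
$$\mathbb ER(K)=O\big(\sigma(i_\star+L)^{1+\alpha}\log(\nu_{L-1}+2)\big).$$
In low-rank MDPs with LSVI-UCB and fixed $\alpha$, the index $i_\star$ is polynomial in $d,H,B,\kappa,1/\Delta$, and LTC runs in polynomial time. Another admissible schedule also guarantees $\widetilde O(L\sqrt K)$ regret when UniSOFT fails (Remark 1, App. C).

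**Proof sketch.** For Lemma 7(a), consider the last stage at which any episode of the block takes a suboptimal action. At that stage the returns coincide with unbiased samples of $Q^\star$, so the test exposes the mistake. Lemma 7(b) implies that a trial of index at least $i_\star$ lasts until the next change with probability at least $1/2$. Hence there are about $i_\star+2L$ trials at most. By Lemma 7(a), a change adds only a constant number of block lengths to the expected number of faulty episodes. The proofs are in App. C.

To state the characterization, let $W_K(M,M')$ be the minimax expected regret when both MDPs are known and $M'$ replaces $M$ after an unknown episode $\nu\in\{0,\dots,K\}$.

**Corollary 9.** For $M$ satisfying Asm. 2 and 3, the following are equivalent, where $M'$ ranges over low-rank MDPs with the same features and any $B$:

1. $M$ is UniSOFT.
2. $W_K(M,M')=O(\log K)$ for every $M'$.
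3. $W_K(M,M')=o(\sqrt K)$ for every $M'$.

## 4 The Price of a Change

We now identify the coefficient of $\log K$. With $\pi^\star$ the optimal policy of $M$, define
$$c(M,M')=\frac{\Delta_{M'}(\pi^\star)}{\mathrm{KL}\big(P_{M'}^{\pi^\star}\,\|\,P_M^{\pi^\star}\big)}.$$
We set $c=0$ if the numerator is zero or the denominator is infinite. Under UniSOFT this quantity is finite, because every harmful change is visible at a uniform rate.

**Proposition 10.** Let $M$ satisfy Asm. 1, 3 and 4, and let $M'$ satisfy Asm. 1. If $\Delta_{M'}(\pi^\star)>0$, then
$$\mathrm{KL}\big(P_{M'}^{\pi^\star}\,\|\,P_M^{\pi^\star}\big)\ge\frac{\Delta^2}{128\sigma^2\kappa(M)}.$$

To attain the exact constant, we add a CUSUM-type alarm to LTC. Fix a countable algebra generating the Borel sets of the space of episodes, and enumerate its rational-valued simple functions as $f_1,f_2,\dots$. Let $X_1,X_2,\dots$ be the monitored episodes of the current trial, and let $b_{q,t}=\log(100q^2t\log^2(t+1))$. The alarm ends the trial after $X_t$ if, for some $q\le t$ and $m,u\ge1$ with $m+u\le t$,
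$$\sum_{k=t-m+1}^tf_q(X_k)-m\log\left(\frac1u\sum_{k=t-m-u+1}^{t-m}e^{f_q(X_k)}+e^{\|f_q\|_\infty}\sqrt{\frac{2b_{q,t}}u}\right)\ge b_{q,t}.\tag{4}$$
Thm. 8 remains true with the alarm. We make no computational claim for this version.

**Theorem 11.** Let $\mathcal S$ be finite and let $M_1,\dots,M_L$ satisfy Asm. 1, 3 and 4. Let $\overline R(K)$ be the maximum of $\mathbb ER(K)$ over the change times that give each segment at least $\log^2K$ of the $K$ episodes.

(a) Every algorithm, even one that knows $K$ and $M_1,\dots,M_L$, satisfies
$$\liminf_{K\to\infty}\frac{\overline R(K)}{\log K}\ge\sum_{\ell=1}^{L-1}c(M_\ell,M_{\ell+1}).$$

(b) For LTC with the alarm and an admissible schedule, $\overline R(K)/\log K$ converges to this sum.

To first order, then, neither advance knowledge of the MDPs nor active probing reduces the regret.

**Proof sketch.** An algorithm with logarithmic regret deviates from $\pi^\star$ in a typical short window with probability $K^{-1+o(1)}$. By change of measure, it needs about $\log K/\mathrm{KL}$ episodes to react to a change. The alarm matches this delay with probability tending to one, and the block test controls the remaining event. The proof is in App. D.

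For reward changes, the worst case has a closed form. Let $\Psi_h^\pi=\mathbb E_\pi[\phi_h(s_h,a_h)]$.

**Proposition 12.** Let $\mathcal S$ be finite, and let $M$ satisfy Asm. 2–4 with independent $\mathcal N(0,1)$ reward noise. Over all $M'$ obtained by changing the reward parameters,
$$\sup_{M'}c(M,M')=\max_{\pi:\,\Delta_M(\pi)>0}\frac{\sum_h\|\Psi_h^\pi-\Psi_h^{\pi^\star}\|^2_{(\Lambda_h^\star)^\dagger}}{2\Delta_M(\pi)}.$$

## 5 Conclusions

In low-rank MDPs with a gap, UniSOFT is exactly the condition under which every change can be handled with logarithmic regret. Its quantitative strength also matters more than in a fixed MDP: $1/\lambda_+$ enters the stationary bound for LSVI-UCB through a logarithm, but it can multiply the price of a change.

We have not optimized the dependence on $d$ and $H$ in (3). Without knowledge of $\kappa$ and $\Delta$, our finite-time bound is slightly superlinear in $L$, and we do not know whether this is necessary.

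# Appendix

## A Related Work

Work on UniSOFT, including its use in representation learning (Sturm and Tschiatschek, 2025), concerns a fixed MDP. For switching linear MDPs, Wei and Luo (2021) state an $\widetilde O(\sqrt{LK})$ bound. Gerogiannis et al. (2026) question that analysis, obtain the rate under reachability and spacing conditions, and prove a matching worst-case lower bound. We use neither result. Their lower bound concerns a constructed family, whereas Thm. 5 applies to each non-UniSOFT instance.

Logarithmic regret is known when all arms of a bandit change together (Mukherjee and Maillard, 2019). The closest work in spirit is that of Madhusudanarao and Singh (2026), who detect changes during exploitation in self-tuning regulation, assuming a known detection gap and a minimum time between changes. In our setting, detectability follows from the representation (Prop. 10). Gafni et al. (2026) show a logarithmic cost per change when tracking a fully observed mean. Alami et al. (2023) obtain a KL-dependent delay term in tabular MDPs, in addition to a square-root term.

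Several ideas are borrowed. The window argument is from Garivier and Moulines (2011). The delay $\log K/\mathrm{KL}$ and its change-of-measure proof are classical (Lorden, 1971; Lai, 1998), and we claim no novelty for the alarm as a detector. Du et al. (2019) and Li et al. (2021) exploit the fact that a gap permits exact identification of later actions, after which $Q^\star$ can be estimated at earlier stages. Lemma 7 turns this fact into a test on unmodified trajectories.

## B UniSOFT is Necessary: Proofs of Section 3.1

**Lemma 13.** Fix an algorithm, a deterministic policy $\pi$, a window $(\nu,\nu+m]$, and the environment up to episode $\nu$. Let $X$ denote the episodes of the window, and $E$ the event that all their actions agree with $\pi$. There is a function $\psi$ with values in $[0,1]$ such that, whichever MDP $M'$ is used in the window,
$$\mathbb E[f(X)\mathbf 1_E]=\int f\psi\,\mathrm d(P_{M'}^\pi)^{\otimes m}\qquad\text{for all bounded }f.$$

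*Proof.* Let $\psi(x)$ be the probability, over the first $\nu$ episodes and the internal randomness, that the algorithm selects the actions recorded in $x$ when shown $x$ step by step. The law of $X$ on $E$ factors into $\psi$ and the kernels of $M'$ along $\pi$. ∎

**Lemma 14.** Under the hypotheses of Thm. 5, changing one reward parameter yields an $M'$ with $P_{M'}^{\pi^\star}=P_M^{\pi^\star}$ and $\Delta_{M'}(\pi^\star)>0$.

*Proof.* Write $U_h=\operatorname{Im}\Lambda_h^\star$. Let $h$ be the first stage at which Asm. 4 fails, and let
$$S_0=\{s:\phi_h(s,a)\notin U_h\text{ for some }a\}.$$
Some policy $\pi$ has $\rho_h^\pi(S_0)>0$. We claim that $\pi^\star$ does too. This is clear if $h=1$.

Suppose $h>1$ and $\rho_h^{\pi^\star}(S_0)=0$. Then $\phi_{h-1}^\top\mu_{h-1}(S_0)=0$ almost surely under $\pi^\star$, so $\mu_{h-1}(S_0)\perp U_{h-1}$. By minimality of $h$, we have $\phi_{h-1}\in U_{h-1}$ almost surely under $\pi$. Hence $\rho_h^\pi(S_0)=0$, a contradiction.

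By considering a basis of $U_h^\perp$ and its negatives, we find $v\perp U_h$ and an action $a$ such that $v^\top\phi_h(s,a)>0$ on a set of positive $\rho_h^{\pi^\star}$-measure. Let $\pi'$ play $a$ on that set at stage $h$ and follow $\pi^\star$ elsewhere.

Shift the stage-$h$ rewards by $t\,v^\top\phi_h$. The shift vanishes almost surely under $\pi^\star$, while the value of $\pi'$ increases linearly in $t$ with positive slope. Take $t$ large. ∎

**Proof of Theorem 5.** (a) Let $g=\Delta_{M'}(\pi^\star)$, $c_0=\min\{\Delta,g\}/16$, $y=c_0\sqrt K$ and $m=\lceil\sqrt K\rceil$. Let $\Gamma=\sum_{k\le K}\gamma_k$, where $\gamma_k$ is the gap sum of episode $k$ in $M(k)$. The process $R(k)$ is nondecreasing and is determined before episode $k$ is played. Hence, by (1), in every environment
$$\mathbb E[\Gamma\mathbf 1\{R(K)\le y\}]\le\mathbb E\sum_k\big(R(k)-R(k-1)\big)\mathbf 1\{R(k)\le y\}\le y.\tag{5}$$

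If $\mathbb P(R(K)>y)\ge1/4$ in the unchanged MDP $M$, take $\nu=K$. Otherwise consider $\lfloor K/m\rfloor$ disjoint windows of length $m$. Each window containing a deviation from $\pi^\star$ contributes at least $\Delta$ to $\Gamma$. By (5), for large $K$, some window $(\nu,\nu+m]$ has
$$\mathbb P(E^c,\ R(K)\le y)\le\frac y{\Delta\lfloor K/m\rfloor}\le\frac18,$$
where $E$ is the event of Lemma 13 for $\pi^\star$. Thus $\mathbb P(E)\ge5/8$.

Now switch to $M'$ after episode $\nu$. By Lemmas 13 and 14, $\mathbb P(E)$ is unchanged. By Lemma 13 and Hoeffding's inequality, $\mathbb P(E,\ \Gamma<mg/2)\le1/8$ for large $K$. By (5),
$$\mathbb P(\Gamma\ge mg/2,\ R(K)\le y)\le\frac{2y}{mg}\le\frac14.$$
Therefore $\mathbb P(R(K)>y)\ge5/8-1/8-1/4=1/4$. The threshold $K_0$ does not depend on the algorithm.

(b) Form $\lfloor L/2\rfloor$ consecutive pieces of length $T=\lfloor K/\lfloor L/2\rfloor\rfloor$. Once the environment on the earlier pieces is fixed, the algorithm acts on the next piece as a randomized algorithm whose seed is its past. By (a), we can choose at most two segments on that piece so that its expected regret is at least $c_0\sqrt T/4$. Later choices do not affect this regret. Extend the last segment to episode $K$ and sum, using $\lfloor L/2\rfloor\sqrt T\ge\sqrt{LK/6}$. ∎

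## C UniSOFT is Sufficient: Proofs of Section 3.2

**Proof of Lemma 7.** Fix $k$ and $h$. Let $\tau$ be the first stage after $h$ at which episode $k$ takes a suboptimal action, or $H+1$ if there is none. Let $Y_h^k$ be the sum of its observed rewards at stages $h,\dots,\tau-1$, plus $V_\tau^\star(s_\tau^k)$, where $V_{H+1}^\star=0$.

Condition on the history up to the choice of $a_h^k$. With mean rewards in place of observed ones, $Y_h^k$ lies in $[-HB,HB]$. It then has mean $Q_h^\star(s_h^k,a_h^k)$, by the Bellman equation and optional stopping. The stopped sum of the reward noises is $\sqrt H$-sub-Gaussian. Hence $Y_h^k-(\phi_h^k)^\top\theta_h^\star$ is conditionally sub-Gaussian with parameter $HB+\sqrt H\le\sigma$.

Let $\widetilde\theta_h=\Lambda_h^{-1}\sum_k\phi_h^kY_h^k$. Apply Prop. 18 at level $\delta/H$ and use $1+\log(1+w)\le2\log(3w)$. With probability at least $1-\delta$,
$$\|\widetilde\theta_h-\theta_h^\star\|_{\Lambda_h}\le\beta\quad\text{for all }h.\tag{6}$$

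(a) Suppose (6) holds, the block passes, and some episode is faulty. Let $h$ be the largest stage at which any episode of the block takes a suboptimal action. Then $Y_h^k=G_h^k$ for every $k$, so $\widehat\theta_h=\widetilde\theta_h$. Every vector $x$ tested at stage $h$ therefore satisfies
$$x^\top\theta_h^\star\ge x^\top\widehat\theta_h-\beta\|x\|_{\Lambda_h^{-1}}>0.$$
So every action taken at stage $h$ is optimal, a contradiction.

(b) Here $\widehat\theta_h=\widetilde\theta_h$ for all $h$. Write $\kappa=\kappa(M)$, and apply Prop. 19 on $\operatorname{Im}\Lambda_h^\star$ to the whitened features. We obtain $\Lambda_h\succeq w\Lambda_h^\star/2$ for all $h$, except with probability $dHe^{-w/(8\kappa)}$. This is at most $\delta$, because $\Delta\le\sigma$ gives $w/(8\kappa)>4\beta^2/\sigma^2\ge\log(dH/\delta)$.

Work on this event and (6). For $\rho_h^{\pi^\star}$-almost every $s$ and every $a\ne\pi_h^\star(s)$, the vector $x=\phi_h(s,\pi_h^\star(s))-\phi_h(s,a)$ lies in $\operatorname{Im}\Lambda_h^\star$, and
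$$\|x\|_{\Lambda_h^{-1}}^2=\sup_v\{2x^\top v-v^\top\Lambda_hv\}\le\frac2w\|x\|^2_{(\Lambda_h^\star)^\dagger}\le\frac{8\kappa}w.$$
Consequently
$$x^\top\widehat\theta_h-\beta\|x\|_{\Lambda_h^{-1}}\ge\Delta-2\beta\sqrt{8\kappa/w}>0.$$
The exceptional set of states is a fixed null set. Thus the block passes almost surely, and the greedy policy agrees with $\pi^\star$ almost everywhere along $\pi^\star$. ∎

The next lemma requires neither UniSOFT nor a gap. Its bound is uniform in how rarely the policy errs.

**Lemma 15.** Suppose the next episode belongs to block $j\ge2$ of a trial, in a segment satisfying Asm. 1. Conditionally on the past, the expected number of further faulty episodes in this trial and this segment is at most $13w_j$.

*Proof.* Extending the segment forever and disabling the alarm can only increase the count. The current block contributes at most $w_j$.

The policy is fixed. Let $p$ be its probability of a faulty episode, and assume $p>0$. For $l>j$, let $z_l$ be the probability of reaching block $l$, let $y_l$ be the probability that it fails when reached, and let $x_l=pw_l$. The later blocks contribute $\sum_lz_lx_l$. We have $\sum_lz_ly_l\le1$, and Lemma 7(a) gives
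$$y_l\ge1-e^{-x_l}-\delta_l.$$

If $x_l\le1$, then $x_l\le2(1-e^{-x_l})\le2(y_l+\delta_l)$. These blocks contribute at most $3$ in total.

Let $l_1>j$ be the first index with $x_{l_1}>1$. Either $l_1=j+1$ or $x_{l_1}\le2x_{l_1-1}\le2$. In both cases $x_{l_1}\le w_{j+1}$. From $l_1$ on we have $y_l\ge1/2$, and $x_{l_1+t}\le(1+t)x_{l_1}$. These blocks contribute at most
$$w_{j+1}\sum_{t\ge0}(1+t)2^{-t}=4w_{j+1}.$$
Finally, $w_j+3+4w_{j+1}\le13w_j$. ∎

**Lemma 16.** Under the hypotheses of Thm. 8, a trial of index $i\ge i_\star$ run in a fixed $M_\ell$ never ends, with probability at least $1/2$.

*Proof.* Let $t=\lceil\log_2(j+1)\rceil$. Then $\log(3n_it)\le t\log(3n_i)$ and $\log(H/\delta_j)\le t\log(160H)$. By (2), every block is long enough for Lemma 7(b).

By (1), the first block can be coupled with a block of $\pi^\star$ so that they differ with probability at most $n_i\varepsilon(N_i)/\Delta\le1/8$. If the conclusion of Lemma 7(b) holds for the first block, all later blocks have the law of blocks of $\pi^\star$. The failure probabilities in that lemma sum to $2\sum_j\delta_j<1/8$. The alarm, if used, adds at most $1/8$ by Lemma 17. ∎

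**Proof of Theorem 8.** Let $I$ be the total number of trials. By Lemma 16, each trial of index at least $i_\star$ is the last to start in its segment with conditional probability at least $1/2$. This can happen at most $L$ times. Hence $I$ is stochastically dominated by $J$.

We count faulty episodes in three groups.

1. The learning phase and first block of trial $i$ contain at most $N_i+n_i$.
2. The monitored episodes of trial $i$, in the segment where its monitoring starts, contain at most $13w_2=26n_i$ in conditional expectation, by Lemma 15.
3. All others belong to a trial whose monitoring continues across a change $\nu_\ell$. Episode $\nu_\ell+1$ lies in a block of index at most $\nu_\ell+1$. By Lemma 15, segment $\ell+1$ contributes at most $13\,\mathbb E[n_I]\lceil\log_2(\nu_\ell+2)\rceil$ in expectation.

Sum these bounds, use monotonicity of the schedule, and multiply by $\sigma$ as in (1). ∎

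**Remark 1 (Without UniSOFT).** Suppose the segments satisfy only Asm. 2 and 3. Use LSVI-UCB with the admissible schedule $N_i=i$, $n_i=\lceil\log(i+1)\rceil$. At most $\sqrt{2K}+1$ trials start by episode $K$. A learning phase inside one segment has polylogarithmic expected regret (He et al., 2021). At most $L-1$ learning phases cross a change, and each costs $O(\sqrt K)$. The bounds on the blocks in the count above still hold. Hence $\mathbb ER(K)=\widetilde O(L\sqrt K)$. For fixed $L$, one algorithm therefore attains both rates of the dichotomy, the larger up to logarithms. With this schedule, $i_\star$ is exponential in $n_\star$.

**Proof of Corollary 9.** Clearly 2 implies 3, and 3 implies 1 by Thm. 5. Assume 1. Play $\pi^\star$ in blocks at level $\delta=K^{-2}$, with a length $w=O(\log K)$ that satisfies Lemma 7(b). After the first failure, switch permanently to an optimal policy of $M'$.

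Except with probability $3/K$, no block inside $M$ fails and no block inside $M'$ passes with a faulty episode. In that case only the block crossing the change and the final block can contain faulty episodes. Thus $W_K\le\sigma(2w+3)$. ∎

## D The Price of a Change: Proofs of Section 4

**Proof of Proposition 10.** Fix $0<D_0<\Delta^2/(128\sigma^2\kappa(M))$, and test $w$ episodes of $\pi^\star$ at level $\delta=e^{-D_0w}$. For large $w$, Lemma 7(b) shows that the block fails in $M$ with probability $\zeta\le2e^{-D_0w}$.

In $M'$, each episode is faulty with some probability $p>0$. By Lemma 7(a), the block fails with probability $\zeta'\ge1-\delta-(1-p)^w$, which tends to $1$. Data processing gives
$$w\,\mathrm{KL}\big(P_{M'}^{\pi^\star}\|P_M^{\pi^\star}\big)\ge\zeta'\log(1/\zeta)-\log2.$$
Divide by $w$, let $w\to\infty$, and take the supremum over $D_0$. ∎

**Proof of Theorem 11(a).** First consider one change from $M$ to $M'$ in $T$ episodes. We show that some $\nu\in\{0,\dots,T\}$ gives expected regret at least $(c-o(1))\log T$, uniformly over algorithms, where $c=c(M,M')$.

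We may assume $c>0$. Write $P=P_M^{\pi^\star}$, $P'=P_{M'}^{\pi^\star}$, $g=\Delta_{M'}(\pi^\star)$ and $D=\mathrm{KL}(P'\|P)$. Then $0<D<\infty$, using Prop. 10. We may also assume that the expected regret without a change is at most $c\log T$, since otherwise $\nu=T$ works.

Fix $\eta\in(0,1)$ and let $m=\lfloor(1-\eta)\log T/D\rfloor$. By (1), some window $(\nu,\nu+m]$ contains a deviation from $\pi^\star$ in $M$ with probability
$$\zeta\le\frac{c\log T}{\Delta\lfloor T/m\rfloor}=O\Big(\frac{\log^2T}T\Big).$$
Place the change at $\nu$. By Lemma 13, $\zeta=\int(1-\psi)\,\mathrm dP^{\otimes m}$, and the new deviation probability is
$$\zeta'=\int(1-\psi)\,\mathrm dP'^{\otimes m}\le T^{1-\eta/2}\zeta+P'^{\otimes m}\Big(\sum_{k=1}^m\log\frac{\mathrm dP'}{\mathrm dP}(X_k)>(1-\tfrac\eta2)\log T\Big).$$
Both terms tend to zero, the second by the law of large numbers. By Lemma 13 and (1), the expected regret in the window is at least $m(g-H\sigma\zeta')$, which equals $(1-\eta-o(1))c\log T$. Since $\eta$ is arbitrary, the claim follows.

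For $L$ segments, use $L-1$ pieces of length $T=\lfloor K/L\rfloor$. Precede piece $\ell$ by $\lceil\log^2K\rceil$ episodes of $M_\ell$, and fill the remainder after the last piece with $M_L$. Choose the change from $M_\ell$ to $M_{\ell+1}$ in each piece successively, as in the proof of Thm. 5(b). For large $K$ all segments are long enough, and the regrets add. ∎

**Lemma 17.** If $X_1,X_2,\dots$ are i.i.d., the probability that the alarm ever fires is at most $1/8$.

*Proof.* Let $P$ be their law and fix $(q,t)$. For each $(m,u)$, Hoeffding's inequality shows that the argument of the logarithm in (4) is below $\mathbb E_Pe^{f_q}$ with probability at most $e^{-4b_{q,t}}\le e^{-b_{q,t}}/t^2$.

Outside these events, (4) implies
$$\prod_{k=t-m+1}^t\frac{e^{f_q(X_k)}}{\mathbb E_Pe^{f_q}}\ge e^{b_{q,t}}.$$
As a process in $m$, the product is a nonnegative martingale of mean one. By Ville's inequality, it reaches this level with probability at most $e^{-b_{q,t}}$. Finally,
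$$2\sum_{q,t}e^{-b_{q,t}}\le\frac{2\cdot1.65\cdot3.6}{100}<\frac18.\qquad∎$$

**Proof of Theorem 11(b).** Groups 1 and 2 in the proof of Thm. 8 cost $O(1)$ in expectation. It remains to bound group 3 for one change, from $M$ to $M'$ at time $\nu$. Write $c=c(M,M')$ and $P=P_M^{\pi^\star}$, and fix $\eta>0$. All limits below are uniform over the allowed change times.

*Step 1: choosing test functions.* Let $\Pi^\star$ be the finite set of deterministic policies with $\Delta_M(\pi)=0$. They agree on the pairs $(h,s)$ that $\pi^\star$ visits in $M$, and they all have law $P$ in $M$. In $M'$, they leave this set of pairs with the same probability. If that probability is zero, their laws in $M'$ coincide. Otherwise all have infinite divergence from $P$, and $c=0$.

In both cases, each $\pi\in\Pi^\star$ with $g_\pi:=\Delta_{M'}(\pi)>0$ satisfies $g_\pi/\mathrm{KL}(P_{M'}^\pi\|P)=c<\infty$.

The Donsker–Varadhan formula states that $\mathrm{KL}(P'\|P)=\sup_f\{\mathbb E_{P'}f-\log\mathbb E_Pe^f\}$ over bounded measurable $f$. The supremum can be restricted to $(f_q)$, since each bounded $f$ is a limit in $L^1(P+P')$ of a uniformly bounded sequence of these functions. For each such $\pi$ we can therefore fix $q$ with
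$$D_\pi:=\mathbb E_{P_{M'}^\pi}f_q-\log\mathbb E_Pe^{f_q}>\frac{g_\pi}{c+\eta}.$$
Set $m_\pi=\lfloor(c+\eta)\log K/g_\pi\rfloor$ and $u=\lfloor\log^2K\rfloor$. Then $m_\pi D_\pi/\log K$ has a limit greater than $1$, and $m_\pi<u$ for large $K$.

*Step 2: young trials.* Suppose the running trial has fewer than $u$ monitored episodes at time $\nu$. Its next episode lies in a block of index at most $u+1$. By Lemma 15, this case costs $O(\mathbb E[n_I]\log u)=o(\log K)$.

*Step 3: old trials.* Otherwise the last $u$ episodes were monitored episodes of one trial, played in $M$ with one policy $\pi$. Let $F_1$ be the event that this happens with $\pi\notin\Pi^\star$. On $F_1$, the regret is at least $u\min_{\pi\notin\Pi^\star}\Delta_M(\pi)$. Thm. 8 and Markov's inequality give $\mathbb P(F_1)=O(1/\log K)$.

If $\pi\in\Pi^\star$ and $g_\pi=0$, the trial costs nothing in $M'$. Let $F_2$ be the event that the trial is old, $\pi\in\Pi^\star$, $g_\pi>0$, and the trial is still running after episode $\nu+m_\pi$.

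On $F_2$, inequality (4) fails at that episode for $(q,m_\pi,u)$. It still fails when $b_{q,t}$ is replaced by the larger number $b_{q,K}$. For each fixed $\pi$, Lemma 13, applied on each side of the change, bounds the probability of this event by the probability of the same failure for $u$ independent draws from $P$ followed by $m_\pi$ independent draws from $P_{M'}^\pi$.

Now $b_{q,K}/\log K\to1$ and $b_{q,K}/u\to0$. By the law of large numbers, the left side of (4) divided by $m_\pi$ tends to $D_\pi$ in probability. A union bound over $\Pi^\star$ gives $\mathbb P(F_2)\to0$.

*Step 4: conclusion.* An old trial with $\pi\in\Pi^\star$ and $g_\pi>0$ costs at most $m_\pi g_\pi\le(c+\eta)\log K$ in the first $m_\pi$ episodes after the change. Every other cost of an old trial occurs on $F_1$ or $F_2$. Apply Lemma 15 at time $\nu$ on $F_1$, and at time $\nu+m_\pi$ on $F_2$. The expected additional cost is at most
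$$13\sigma\lceil\log_2(K+2)\rceil\,\mathbb E[n_I\mathbf 1_{F_1\cup F_2}]=o(\log K),$$
by Cauchy–Schwarz and $\mathbb E[n_J^2]<\infty$. Sum over the changes, let $\eta\to0$, and combine with (a). ∎

**Proof of Proposition 12.** Let $M'$ add $v_h$ to $\theta_h$, and put $t^2=\sum_h\|v_h\|^2_{\Lambda_h^\star}$. The divergence is $t^2/2$, and
$$\Delta_{M'}(\pi^\star)=\max_\pi\Big\{\sum_hv_h^\top(\Psi_h^\pi-\Psi_h^{\pi^\star})-\Delta_M(\pi)\Big\}.$$
Policies optimal in $M$ contribute zero. By UniSOFT, $\Psi_h^\pi-\Psi_h^{\pi^\star}\in\operatorname{Im}\Lambda_h^\star$. For fixed $t$, the supremum of the sum is therefore $tx_\pi$, where $x_\pi^2=\sum_h\|\Psi_h^\pi-\Psi_h^{\pi^\star}\|^2_{(\Lambda_h^\star)^\dagger}$. Finally,
$$\sup_{t>0}\frac{tx_\pi-\Delta_M(\pi)}{t^2/2}=\frac{x_\pi^2}{2\Delta_M(\pi)}.\qquad∎$$

## E Auxiliary Results

**Proposition 18** (Abbasi-Yadkori et al., 2011, Thm. 2). Let $Y_k=x_k^\top\theta+\xi_k$ for $k\le w$, where $x_k\in\mathbb R^d$ is predictable, $\|x_k\|\le1$, and $\xi_k$ is adapted, conditionally centered and $\sigma$-sub-Gaussian. Let $\Lambda=I+\sum_kx_kx_k^\top$. With probability at least $1-\delta$,
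$$\Big\|\Lambda^{-1}\sum_kx_kY_k-\theta\Big\|_\Lambda\le\|\theta\|+\sigma\sqrt{d\log(1+w)+2\log(1/\delta)}.$$

**Proposition 19** (Tropp, 2012, Thm. 1.1). Let $Z_1,\dots,Z_w$ be independent positive semidefinite matrices of dimension at most $d$, with $\mathbb EZ_k=I$ and $\|Z_k\|\le\kappa$. Then $\mathbb P(\lambda_{\min}(\sum_kZ_k)\le w/2)\le de^{-w/(8\kappa)}$.

The next learner is the random trajectory method of Kearns et al. (1999).

**Proposition 20.** Under Asm. 1 there is a learner with $\varepsilon(N)=O\big(\sigma|\mathcal A|^H\sqrt{dH\log(3N|\mathcal A|)/N}\big)$.

*Proof.* Play uniformly random actions. Consider the greedy policies of linear functions, with ties broken in a fixed order. This class contains an optimal policy. Return a member maximizing the unbiased value estimate
$$\frac{|\mathcal A|^H}N\sum_kG_1^k\,\mathbf 1\{\text{episode }k\text{ agrees with }\pi\}.$$
The indicators are determined by the signs of at most $N|\mathcal A|$ linear forms in each of $H$ vectors in $\mathbb R^d$. They thus take at most $(3N|\mathcal A|)^{dH}$ joint values. Since $\mathbb E(G_1^k)^2\le\sigma^2$, symmetrization and Massart's finite class lemma bound the expected uniform estimation error by the stated quantity. The suboptimality of the output is at most twice that error. ∎

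## F Example

Take one state, two actions, $d=1$, and independent $\mathcal N(0,1)$ noise. At every stage let $\phi(a_1)=\eta\in(0,1/2]$ and $\phi(a_2)=1$. Put $\theta=\eta^{H-1}$, and define the mean rewards as follows.

| | $r_h(a_1)$, $h<H$ | $r_h(a_2)$, $h<H$ | $r_H$ | Resulting $Q_h^\star$ |
|---|---|---|---|---|
| $M$ | $0$ | $-\theta(1-\eta)$ | $-\theta\phi$ | $-\theta\phi$ |
| $M'$ | $0$ | $\eta^{h-1}(1-\eta)$ | $\theta\phi$ | $\eta^{h-1}\phi$ |

Backward induction verifies the last column. Both MDPs satisfy Asm. 1, 3 and 4 with $B=1$ and $\Delta=\theta(1-\eta)$. Moreover, $\kappa(M)=1/\lambda_+=\eta^{-2}$ and $\kappa(M')=1$.

The optimal policy of $M$ always plays $a_1$. In $M'$ it loses $1-\eta^H$ per episode, while only the mean of its last reward changes, by $2\theta\eta$. Hence
$$c(M,M')=\frac{1-\eta^H}{2\theta^2\eta^2}\ge\frac{\kappa(M)}{16\Delta^2}.$$

Apply the single-change bound of App. D on $\lfloor L/2\rfloor$ pieces, as in the proof of Thm. 5(b). When $K/L$ is large, every algorithm has expected regret $\Omega(L\kappa\Delta^{-2}\log(K/L))$ in some environment with at most $L$ segments. Since $H=O(1+\log(1/\Delta))$ here, this matches the $\log K$ term of (3) up to logarithmic factors. For $H=1$ both MDPs are low-rank, so the linear dependence on $1/\lambda_+$ is also necessary in that class.
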